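\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{geometry,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\one}{\mathbf 1}
\newcommand{\cE}{\mathcal E}

\title{Sharp time thresholds for deconvolution on graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how long heat kernels centered on a set of vertices of a weighted graph can be combined into dual certificates for all sign patterns. Let $\kappa$ be the maximum valency and $t$ the time. The sharp threshold for $\kappa t$ is $\log 2$ for arbitrary sets and $\pi/4$ for independent sets. As the separation $D$ grows, it converges to an explicit constant $\tau_*\approx1.696$ at the rate $\exp(-D\log D+O(D))$. Beyond $\tau_*$ even a single source can fail. No condition involves the number of sources or of vertices. These results contain the main theorem of Bodmann and May, whose hypothesis forces $\kappa t<1/5$. After a normalization that has no effect on vertex-transitive graphs, we also obtain certificates at all times, with a separation of optimal order.
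\end{abstract}

\maketitle

\section{Introduction}

Sparse deconvolution asks for the positions and amplitudes of point sources when only a blurred and noisy image of them is available. In Euclidean space, $\ell^1$-minimization solves this problem if the sources are separated on the scale of the blur \cite{CFG,BFG}. On a graph, a natural blur is the heat semigroup of the Laplacian $\Delta$, see \cite{PBV,BM}. One observes
$$
 f=e^{t\Delta}g+\omega ,
$$
where $g$ is supported on an unknown set $S$ of $J$ vertices and $\omega$ is noise. Recovery guarantees are derived from dual certificates of the form
\begin{equation}\label{eq:h}
 h=\sum_{v\in S}a_v\,e^{t\Delta}\delta_v .
\end{equation}

\begin{definition}
A nonempty proper subset $S$ of the vertex set is \emph{admissible at time $t$} if, for every assignment of signs $\pm1$ to its elements, there is a function \eqref{eq:h} that takes these values on $S$ and satisfies $|h|<1$ off $S$.
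\end{definition}

The main theorem of Bodmann and May \cite[Theorem 12]{BM} states that $S$ is admissible for $t\le T$ if
\begin{equation}\label{eq:BM}
 (J-1)\Bigl(\frac{4eT}{D'}\Bigr)^{D'/4}\Bigl(1+\Bigl(\frac{eT}{D'}\Bigr)^{D'/4}\Bigr)
 <\frac1N+\frac{N-1}{N}e^{-\frac{N}{N-1}\kappa T}-\Bigl(\frac{2eT}{\zeta}\Bigr)^{\zeta/2}.
\end{equation}
Here $N$ is the number of vertices and $\kappa$ is the maximum valency. The numbers $D'$ and $\zeta$ are the smallest distances within $S$ and within the graph, in a metric compatible with the edge weights. See also the dissertation \cite{May}. We know of no later improvement of this theorem.

In this paper we find the actual range of admissibility. Condition \eqref{eq:BM} implies $\kappa t<1/5$. We show that every set is admissible for $\kappa t<\log2$, and every independent set for $\kappa t<\pi/4$. Sufficiently separated sets are admissible as long as $\kappa t$ is less than
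\begin{equation}\label{eq:taustar}
 \tau_*=\min_{0<p<1}\int_0^1\frac{dr}{p+(1-p)r-pr^2}\approx1.6963 .
\end{equation}
All three constants are optimal. The required separation depends only on $\tau_*-\kappa t$, and we determine it asymptotically. For instance, a separation of thirteen edges suffices up to $\kappa t=1.69$, for any number of sources on any graph. The constants come from following the interpolant \eqref{eq:h} in time, which leads to Riccati inequalities.

The obstruction at $\tau_*$ is that a heat kernel need not peak at its own center. It is absent on vertex-transitive graphs, and on other graphs it is removed by normalizing the kernels. A separation of $9\kappa t+2$ then suffices at every time. On Cayley graphs with polynomial growth and no small subgroups, a separation of order $\sqrt{\kappa t\log(\kappa t)}$ suffices, and $\ell^1$-minimization amplifies noise only polynomially in $\kappa t$. Neither order of separation can be lowered.

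Admissibility is a familiar condition in sparse approximation. The function \eqref{eq:h} is the certificate of Fuchs \cite{Fuchs} for a dictionary with Gram matrix $e^{t\Delta}$. Its validity for all signs is Tropp's exact recovery condition \cite{Tropp1}, a uniform version of the irrepresentable condition \cite{ZY}. Our lower bounds concern these certificates, and through them support identification by the Lasso. They do not exclude other certificates, such as those with correction terms in \cite{CFG,BFG}.

Section~\ref{sec:prelim} sets up notation. Section~\ref{sec:main} leads to the main result, Theorem~\ref{thm:main}. Section~\ref{sec:large} treats large times, and Section~\ref{sec:noise} draws the consequences for noisy observations.

\section{Preliminaries}\label{sec:prelim}

Unless stated otherwise, a graph is finite and connected and has at least two vertices. Functions are real-valued.

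\begin{definition}
Let $G=(V,E,b)$ be a graph with symmetric weights $b(x,y)\ge0$ that are positive exactly on the edges. Its Laplacian, maximum valency and heat kernel are
$$
 \Delta f(x)=\sum_y b(x,y)(f(y)-f(x)),\qquad \kappa=\max_x\sum_y b(x,y),\qquad K_t=e^{t\Delta}.
$$
We write $d(x,y)$ for the least number of edges in a path from $x$ to $y$. A set is \emph{$D$-separated} if distinct elements have $d(x,y)\ge D$.
\end{definition}

This is the normalization of $\Delta$ used in the proof of \cite[Lemma 8]{BM}. Throughout, we put
$$
 s=\kappa t,\qquad P=I+\kappa^{-1}\Delta,\qquad W=e^{sP}=e^sK_t .
$$
The matrix $P$ is symmetric and stochastic. Hence $W$ is positive definite, its entries are nonnegative, and $W(x,x)\ge1$. Since $P^n(x,y)=0$ for $n<d(x,y)$, we have
\begin{equation}\label{eq:tail}
 \sum_{y:\,d(x,y)\ge k}W(x,y)\le \cE_k(s):=\sum_{n\ge k}\frac{s^n}{n!}.
\end{equation}
For a matrix, $\|\cdot\|$ denotes the largest absolute row sum, and subscripts indicate submatrices.

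\begin{definition}
For $\emptyset\ne S\subsetneq V$ and $U=V\setminus S$, let
$$
 H=W_{US}W_{SS}^{-1},\qquad \xi(S,t)=\|H\|.
$$
\end{definition}

A function \eqref{eq:h} can be prescribed freely on $S$, and then $h|_U=H\,h|_S$. Thus $\xi(S,t)$ is the best constant in
\begin{equation}\label{eq:max}
 \max_U|h|\le\xi(S,t)\max_S|h|,
\end{equation}
and equality holds for some sign vector $h|_S$. In particular, $S$ is admissible at time $t$ if and only if $\xi(S,t)<1$.

We will use the following standard estimate, versions of which appear in \cite{Varah,Tropp1,BM}.

\begin{lemma}\label{lem:neumann}
Let $C$ be a nonnegative matrix indexed by $V\times S$, with $C(v,v)=1$ for $v\in S$. Suppose that its row sums are at most $1+\eta$ on $S$ and at most $\beta$ on $U$, where $\eta<1$. Then $\|C_{US}C_{SS}^{-1}\|\le\beta/(1-\eta)$.
\end{lemma}

\begin{proof}
We have $\|C_{SS}-I\|\le\eta$, so the Neumann series gives $\|C_{SS}^{-1}\|\le(1-\eta)^{-1}$.
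\end{proof}

\section{Dual Certificates on Arbitrary Graphs}\label{sec:main}

We begin with the construction behind our extremal examples. It imitates a directed edge by many weak undirected ones.

\begin{definition}
A \emph{model} is a finite rooted tree together with a nonnegative matrix $\bar P$ indexed by its vertices, subject to the following conditions. The row sums are at most one, the diagonal entry at the root is zero, and entries between distinct nonadjacent vertices are zero. For each vertex $y$ and child $z$ we have $\bar P(y,z)>0$, and either $\bar P(z,y)=\bar P(y,z)$ (a \emph{two-way} edge) or $\bar P(z,y)=0$ (a \emph{one-way} edge).
\end{definition}

A model gives weighted trees $G_n$ as follows. First make $\bar P$ stochastic: to each vertex whose row sum is less than one, attach a new child by a one-way edge carrying the deficit, and give that child the diagonal entry one. Now start with one copy of the root and proceed recursively. For each child $z$ of $y$, attach to every copy of $y$
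\begin{itemize}
\item one new copy of $z$ with weight $\bar P(y,z)$, if the edge is two-way;
\item $n$ new copies of $z$, each with weight $\bar P(y,z)/n$, if the edge is one-way.
\end{itemize}
Let $\pi$ send each copy to its original, and let $\Delta_n$ and $\kappa_n$ be the Laplacian and the maximum valency of $G_n$.

\begin{lemma}\label{lem:model}
Let $\bar S$ be a set of vertices of a model, and let $S_n=\pi^{-1}(\bar S)$. Suppose that $\bar a$ is supported on $\bar S$ and that $\bar h=e^{s\bar P}\bar a$ satisfies $|\bar h(x)|>\max_{\bar S}|\bar h|$ for some vertex $x$. Then $\kappa_n\to1$, and $\xi(S_n,s/\kappa_n)>1$ on $G_n$ for all large $n$.
\end{lemma}

\begin{proof}
Extend $\bar a$ by zero to the added children. This does not change $\bar h$ on the original vertices. A copy of $y$ has valency $1-\bar P(y,y)+O(1/n)$, so $\kappa_n\to1$. Moreover, $\Delta_n(\varphi\circ\pi)=(L_n\varphi)\circ\pi$ for all $\varphi$, with a matrix $L_n=\bar P-I+O(1/n)$ of fixed size. In both formulas the error comes from the edge to the parent when that edge is one-way. Therefore
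$$
 e^{(s/\kappa_n)\Delta_n}(\bar a\circ\pi)=\bigl(e^{sL_n/\kappa_n}\bar a\bigr)\circ\pi,\qquad e^{sL_n/\kappa_n}\bar a\to\bar h .
$$
The claim follows from \eqref{eq:max}.
\end{proof}

Our first threshold requires no separation. It depends only on the weight that joins a source to other sources.

\begin{proposition}\label{prop:riccati}
Let $0\le\theta\le1$ and
$$
 \sigma(\theta)=\int_0^1\frac{dr}{1+\theta r+(1-\theta)r^2}.
$$
If $S$ satisfies
\begin{equation}\label{eq:theta}
 \sum_{y\in S}b(v,y)\le\theta\kappa\quad\text{for all }v\in S,
\end{equation}
and $s<\sigma(\theta)$, then $\xi(S,t)\le1-(\sigma(\theta)-s)$. For every $s>\sigma(\theta)$ there are a weighted tree and a set satisfying \eqref{eq:theta} with $\xi(S,t)>1$.
\end{proposition}

\begin{proof}
We regard $H$ and $\xi$ as functions of $s$. From $W'=PW$ we obtain
$$
 H'=P_{US}+P_{UU}H-HP_{SS}-HP_{SU}H,\qquad H(0)=0 .
$$
Write $P_{SS}=\Lambda+Q$, where $\Lambda$ is the diagonal part. As $\delta\downarrow0$,
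$$
 H(s+\delta)=H(I-\delta\Lambda)+\delta(P_{US}+P_{UU}H)-\delta H(Q+P_{SU}H)+o(\delta).
$$
Suppose that $\xi\le1$. The first term has norm at most $\xi$, and $\|P_{US}+P_{UU}H\|\le1$ because $P$ is stochastic. If row $v$ of $Q$ has sum $\theta_v\le\theta$, then row $v$ of $Q+P_{SU}H$ has absolute sum at most $\theta_v+(1-\theta_v)\xi\le\theta+(1-\theta)\xi$. Hence the locally Lipschitz function $\xi$ satisfies
$$
 \xi'\le1+\theta\xi+(1-\theta)\xi^2
$$
almost everywhere, until it first reaches one. Up to that time, separation of variables gives
$$
 \sigma(\theta)-s\le\int_{\xi}^1\frac{dr}{1+\theta r+(1-\theta)r^2}\le1-\xi .
$$
So $\xi$ does not reach one before $\sigma(\theta)$, and the first assertion follows.

Now let $s>\sigma(\theta)$. If $\theta>0$, choose $0<\vartheta<\theta$ with $\sigma(\vartheta)<s$. If $\theta=0$, put $\vartheta=0$. Consider an infinite rooted tree with one-way edges and zero diagonal, whose vertices are split into sets $\bar S$ and $\bar U$ as follows. The root is in $\bar U$. A vertex of $\bar U$ has one child, which is in $\bar S$ and has edge weight $1$. A vertex of $\bar S$ has a child in $\bar U$ with weight $1-\vartheta$ and, if $\vartheta>0$, a child in $\bar S$ with weight $\vartheta$.

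The solution of $r'=1+\vartheta r+(1-\vartheta)r^2$, $r(0)=0$, reaches one at $\sigma(\vartheta)$. Choose $s_1\in(\sigma(\vartheta),s)$ in its interval of existence, so that $r(s_1)>1$. The functions
$$
 \alpha(u)=\exp\Bigl(-\int_0^u(\vartheta+(1-\vartheta)r)\Bigr),\qquad\beta=r\alpha
$$
solve $\alpha'=-\vartheta\alpha-(1-\vartheta)\beta$ and $\beta'=\alpha$, with $\alpha(0)=1$ and $\beta(0)=0$. Put $z=s_1/s<1$ and $\chi(y)=z^{|y|}(-1)^{j(y)}$, where $|y|$ is the depth of $y$ and $j(y)$ counts its proper ancestors in $\bar S$. Then
$$
 \bar P(\chi\one_{\bar S})=z\chi(\one_{\bar U}-\vartheta\one_{\bar S}),\qquad
 \bar P(\chi\one_{\bar U})=-z(1-\vartheta)\chi\one_{\bar S},
$$
and consequently
$$
 e^{s\bar P}(\chi\one_{\bar S})=\chi\bigl(\alpha(s_1)\one_{\bar S}+\beta(s_1)\one_{\bar U}\bigr).
$$
This function equals $\beta(s_1)$ at the root and has modulus at most $\alpha(s_1)<\beta(s_1)$ on $\bar S$.

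Setting $\chi\one_{\bar S}$ to zero beyond depth $\ell$ changes the function by at most $e^sz^\ell$. Since all edges point away from the root, the vertices beyond depth $\ell$ can then be deleted. For large $\ell$ we obtain a model to which Lemma~\ref{lem:model} applies. In $G_n$ the sum in \eqref{eq:theta} is at most $\vartheta(1+1/n)$, which is at most $\theta\kappa_n$ for large $n$.
\end{proof}

We turn to the opposite case of a single source. For $0<p\le1$, put $q=1-p$ and
$$
 P_p=\begin{pmatrix}0&p\\p&q\end{pmatrix},\qquad
 R_p(s)=\frac{e^{sP_p}(2,1)}{e^{sP_p}(1,1)} .
$$
Then $R_p'=p+qR_p-pR_p^2$ and $R_p(0)=0$. With $\rho=\sqrt{p^2+q^2/4}\le1$, we have explicitly
\begin{equation}\label{eq:R}
 R_p(s)=\frac{\frac p\rho\sinh\rho s}{\cosh\rho s-\frac q{2\rho}\sinh\rho s},\qquad
 R_p'(s)=\frac{p}{(\cosh\rho s-\frac q{2\rho}\sinh\rho s)^2}\ge\frac p{\cosh^2s}.
\end{equation}
For $p<1$, the integral in \eqref{eq:taustar} is the time at which $R_p$ reaches one, while $R_1=\tanh$ never does. The integral exceeds one, is continuous in $p$, and diverges as $p\to0$ or $p\to1$. Its minimum is therefore attained at some $p_*$. Evaluating it at $p=3/5$ gives
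$$
 1<\tau_*\le\frac{\sqrt{10}}4\log\frac{4+\sqrt{10}}{4-\sqrt{10}}<1.7 .
$$
The proofs use no other numerical information about $\tau_*$.

The next lemma shows that no graph loses the peak of its heat kernel earlier than these two-state systems. The difficulty is that the hottest vertex other than the source may change with time.

\begin{lemma}\label{lem:peak}
On every graph, if $x\ne v$ and $s\le\tau_*$, then
$$
 K_t(x,v)\le\Bigl(1-\frac{\tau_*-s}{30}\Bigr)K_t(v,v).
$$
\end{lemma}

\begin{proof}
Let $u_y(s)=e^{sP}(y,v)$, and put
$$
 \phi=u_v,\qquad M=\max_{y\ne v}u_y,\qquad r=M/\phi .
$$
For $y\ne v$ let $p_y=P(y,v)=P(v,y)$, and let $p=p_{y_0}>0$ be the largest of these numbers. The asserted bound on $r$ is less than one for $s<\tau_*$. By continuity it therefore suffices to prove it on any interval $[0,s_0]\subset[0,\tau_*]$ on which $r\le1$.

On such an interval, every $y\ne v$ satisfies
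\begin{equation}\label{eq:uy}
 p_y\phi\le u_y'\le p_y\phi+(1-p_y)M\le p\phi+(1-p)M .
\end{equation}
Thus, almost everywhere,
\begin{equation}\label{eq:r}
 r'\le p+(1-p)r-r\,\phi'/\phi .
\end{equation}

Suppose first that $p\le0.3$. Since $\phi'\ge0$, we get $r'\le0.3+0.7r$, and so $r\le\frac37(e^{0.7s}-1)$. This convex function vanishes at zero and is less than one at $s=1.7$, because $e^{1.19}<10/3$. Hence $r\le s/1.7\le1-(\tau_*-s)/1.7$, which is enough.

Now suppose that $p>0.3$. We claim that
\begin{equation}\label{eq:return}
 \phi'\ge pM .
\end{equation}
Fix $s\in(0,s_0]$ and choose $y\ne v$ with $u_y(s)=M(s)$. If $y=y_0$, then \eqref{eq:return} follows from $\phi'=\sum_xP(v,x)u_x$. Otherwise put $F=\int_0^s\phi$. The first inequality in \eqref{eq:uy} gives $u_{y_0}\ge pF$, so
\begin{equation}\label{eq:two}
 \phi'\ge pu_{y_0}+p_yM\ge p^2F+p_yM .
\end{equation}
The function $M$ is a maximum of power series with nonnegative coefficients and no constant term. It is therefore convex, and $\int_0^sM\le\frac s2M(s)\le0.85\,M(s)$. Integrating the second inequality in \eqref{eq:uy} yields $M\le p_yF+0.85(1-p_y)M$, that is,
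$$
 p_yF\ge(0.15+0.85p_y)M .
$$
As $M(s)>0$, this forces $p_y>0$. Substituting into \eqref{eq:two} and using the inequality of arithmetic and geometric means, we find
$$
 \frac{\phi'}{pM}\ge0.15\frac p{p_y}+\frac{p_y}p+0.85p\ge2\sqrt{0.15}+0.255>1 .
$$
This proves \eqref{eq:return}.

By \eqref{eq:r} and \eqref{eq:return}, $r'\le p+(1-p)r-pr^2$ almost everywhere, and hence $r\le R_p$. The definition of $\tau_*$ gives $R_p(\tau_*)\le1$. Since $\cosh1.7<3$, \eqref{eq:R} gives $R_p'\ge1/30$ on $[0,\tau_*]$. Therefore $r\le1-(\tau_*-s)/30$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
For an integer $D\ge1$, let $\tau_D$ be the supremum of the numbers $\tau$ such that, on every graph, every $D$-separated set $\emptyset\ne S\subsetneq V$ is admissible whenever $\kappa t\le\tau$.
\begin{enumerate}
\item We have $\tau_1=\log2$ and $\tau_2=\pi/4$.
\item There is an absolute constant $c>0$ such that, for all $D\ge7$,
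$$
 \frac{c}{4^D\,D!}\le\tau_*-\tau_D\le50\,\frac{1.7^{D-3}}{(D-3)!}.
$$
\item For every $s>\tau_*$ there is a graph with a vertex $v$ such that $\{v\}$ is not admissible at time $t=s/\kappa$.
\end{enumerate}
In particular, the least separation that guarantees admissibility for all $\kappa t\le\tau_*-\delta$ is asymptotic to $\log(1/\delta)/\log\log(1/\delta)$ as $\delta\downarrow0$.
\end{theorem}

\begin{proof}
Every set satisfies \eqref{eq:theta} with $\theta=1$, and the $2$-separated sets are those that satisfy it with $\theta=0$. Since $\sigma(1)=\log2$ and $\sigma(0)=\pi/4$, Proposition~\ref{prop:riccati} gives (1).

For the upper bound in (2), let $S$ be $D$-separated, $s<\tau_*$ and $\gamma=(\tau_*-s)/30$. Put $C(x,v)=W(x,v)/W(v,v)\le W(x,v)$, so that $H=C_{US}C_{SS}^{-1}$. By \eqref{eq:tail}, the rows indexed by $S$ have sums at most $1+\cE_D(s)$.

Let $x\in U$. If $d(x,S)\ge4$, then row $x$ has sum at most $\cE_4(1.7)<0.52<1-\gamma$. Otherwise some $v\in S$ has $d(x,v)\le3$, and all other elements of $S$ are at distance at least $D-3$ from $x$. By Lemma~\ref{lem:peak} and \eqref{eq:tail}, the row sum is then at most $1-\gamma+\cE_{D-3}(s)$. Lemma~\ref{lem:neumann} yields
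$$
 \xi(S,t)\le\frac{1-\gamma+\cE_{D-3}(s)}{1-\cE_D(s)} .
$$
For $n\ge4$, consecutive terms $1.7^n/n!$ have ratio at most $0.34$. Thus
$$
 \cE_{D-3}(s)+\cE_D(s)\le\frac{1+0.34^3}{1-0.34}\cdot\frac{1.7^{D-3}}{(D-3)!}\le\frac53\cdot\frac{1.7^{D-3}}{(D-3)!}.
$$
We have $\xi<1$ as soon as $\gamma$ exceeds the right side, which proves the upper bound.

For (3), put $p=p_*$ and $q=1-p$. Take the model with root $v$, one child $x$, and $\bar P=P_p$. By \eqref{eq:R}, $R_p(s)>1$ for all $s>\tau_*$. So Lemma~\ref{lem:model} applies with $\bar S=\{v\}$ and $\bar a=\delta_v$.

For the lower bound in (2), we enlarge this model. Add a one-way edge of weight $q$ from $v$ to a new vertex $y_1$, and a path $y_1,\dots,y_D$ of two-way edges of weight $1/2$, with zero diagonal entries. Let $\bar S=\{v,y_D\}$. The sets $S_n$ are then $D$-separated. The function
$$
 \Gamma(u)=e^{uP_p}(1,1)-e^{uP_p}(2,1)
$$
is smooth, positive on $[0,\tau_*)$ and zero at $\tau_*$. Also,
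$$
 k(u):=e^{u\bar P}(y_1,y_D)\ge\frac{(u/2)^{D-1}}{(D-1)!}.
$$
Let $1\le s\le\tau_*$ and $\bar h=e^{s\bar P}(\delta_v-e^{-3}\delta_{y_D})$. The entries of $e^{s\bar P}$ are at most $e^s$, and $e^{s\bar P}(y_D,v)=0$. Hence $\bar h(v)\ge1/2\ge|\bar h(y_D)|$. Duhamel's formula for the block triangular matrix $\bar P$ gives
$$
 \bar h(x)-\bar h(v)=-\Gamma(s)+e^{-3}q\int_0^s\Gamma(u)k(s-u)\,du\ge-c_1(\tau_*-s)+\frac{c_2}{4^DD!},
$$
with absolute constants $c_1,c_2>0$. Here we kept only the part $0\le u\le1/2$ of the integral. Choose $0<c<\min(c_2/c_1,\tau_*-1)$ and $s=\tau_*-c/(4^DD!)$. Then $\bar h(x)>\max_{\bar S}|\bar h|$, and Lemma~\ref{lem:model} shows that $\tau_D\le s$.

Finally, (2) gives $\log(\tau_*-\tau_D)=-D\log D+O(D)$, which implies the last assertion.
\end{proof}

The first part of the theorem already contains \cite[Theorem 12]{BM}. In that paper, a compatible metric $d'$ satisfies $\sum_yb(x,y)d'(x,y)^2\le1$ for all $x$.

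\begin{corollary}
If \eqref{eq:BM} holds for some compatible metric and some $J\ge1$ and $D'>0$, then $\kappa T<1/5$. Consequently, every nonempty proper subset of $V$ is admissible for all $t\le T$.
\end{corollary}

\begin{proof}
The left side of \eqref{eq:BM} is nonnegative, and $(1-e^{-\kappa Tu})/u$ decreases in $u=N/(N-1)\le2$. So \eqref{eq:BM} implies
$$
 (2eT/\zeta)^{\zeta/2}<\tfrac12(1+e^{-2\kappa T}).
$$
Suppose that $\kappa T\ge1/5$. Then the right side is less than $0.84$. Compatibility gives $\kappa\zeta^2\le1$, and hence $T/\zeta\ge\zeta/5$. Using $u\log u\ge-1/e$, we see that the left side is at least $(2e\zeta/5)^{\zeta/2}\ge\exp(-5/(4e^2))>0.84$, a contradiction. The last claim follows from $1/5<\log2$.
\end{proof}

\section{Dual Certificates Beyond the Critical Time}\label{sec:large}

By Theorem~\ref{thm:main}(3), no separation condition alone can give admissibility after $\tau_*$. We therefore normalize the kernel, as is customary for dictionaries.

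\begin{definition}
Let $w_t(x)=K_t(x,x)^{1/2}$ and $C_t(x,y)=K_t(x,y)/(w_t(x)w_t(y))$. We put
$$
 \tilde\xi(S,t)=\|(C_t)_{US}(C_t)_{SS}^{-1}\|,\quad
 \gamma_t=1-\max_{x\ne y}C_t(x,y),\quad
 \eta_t(r)=\max_x\sum_{y:\,d(x,y)\ge r}C_t(x,y).
$$
\end{definition}

A function \eqref{eq:h} that equals $\pm w_t$ on $S$ satisfies $|h|\le\tilde\xi\,w_t$ off $S$. On a vertex-transitive weighted graph, $w_t$ is constant and $\tilde\xi=\xi$.

\begin{lemma}\label{lem:gap}
If $S$ is $D$-separated and
\begin{equation}\label{eq:gap}
 \eta_t(D/2)\le\gamma_t/4,
\end{equation}
then $\tilde\xi(S,t)\le1-\gamma_t/2$, and the eigenvalues of $(C_t)_{SS}$ are at least $3/4$.
\end{lemma}

\begin{proof}
Each vertex is at distance less than $D/2$ from at most one element of $S$. So Lemma~\ref{lem:neumann} applies with $\eta=\gamma_t/4$ and $\beta=1-3\gamma_t/4$, and $\beta/(1-\eta)\le1-\gamma_t/2$. The eigenvalue bound follows from $\|(C_t)_{SS}-I\|\le1/4$.
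\end{proof}

\begin{theorem}\label{thm:linear}
On every graph and at every time, \eqref{eq:gap} holds for $D\ge9\kappa t+2$, and every such $D$-separated set satisfies
$$
 \tilde\xi(S,t)\le1-\tfrac12e^{-2\kappa t}.
$$
In particular, these sets are admissible if the graph is vertex-transitive. Conversely, for every sufficiently large $s=\kappa t$ there is a $10$-regular Cayley graph with unit weights containing an $(s/3)$-separated set with $\xi(S,t)>1$.
\end{theorem}

\begin{proof}
The spectrum of $K_t$ lies in $[e^{-2s},1]$, so $w_t\le1$ and the eigenvalues of $C_t$ are at least $e^{-2s}$. Testing on $\delta_x-\delta_y$ gives $\gamma_t\ge e^{-2s}$. Since $C_t\le W$ entrywise, \eqref{eq:tail} gives
$$
 \eta_t(D/2)\le\sum_{n\ge D/2}\frac{s^n}{n!}\le4^{-D/2}e^{4s}\le\tfrac14e^{-2s},
$$
where we used $9\log2>6$. Now apply Lemma~\ref{lem:gap}.

For the converse, we first work on the infinite $10$-regular tree with a root $o$. There $P$ has $\ell^2$-operator norm $3/5$ by Kesten's theorem \cite{Kesten}, so $K_t$ has norm at most $e^{-2s/5}$. Let $k=\lceil s/6\rceil$. Then $9^{k-1}\le3^{s/3}$, and we note that $\frac13\log3<\frac25$.

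The probability measure $K_t(o,\cdot)$ gives mass at most $2\cdot9^{k-1}e^{-2s/5}=o(1)$ to the vertices of depth less than $k$. By \eqref{eq:tail} and Markov's inequality for a Poisson variable, it gives mass at most $1/2$ to those of depth greater than $2s$. For large $s$, some sphere of radius $R\in[k,2s]$ therefore has mass at least $1/(5s)$.

Form $S$ by choosing one descendant at depth $R$ for each vertex at depth $R-k+1$. This set is $2k$-separated and contains a fraction $9^{1-k}$ of the sphere. Thus $h=K_t\one_S$ satisfies $h(o)\ge3^{-s/3}/(5s)$. The automorphisms that preserve $S$ act transitively on it. So $h$ is constant on $S$, with value $\langle K_t\one_S,\one_S\rangle/|S|\le e^{-2s/5}$. For large $s$ we get $h(o)>\max_S|h|$.

The free group on five generators is residually finite, so there are finite $10$-regular Cayley graphs of arbitrarily large girth. Between vertices of a ball of radius $R$, their distances and the entries of each fixed power $P^n$ eventually agree with those of the tree. By the exponential series their heat kernels converge on this ball, and the strict inequality persists.
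\end{proof}

Under polynomial growth, the separation can be reduced almost to the width $\sqrt s$ of the kernel. By a weighted Cayley graph we mean that $V$ is a group, with identity $o$, and $b(zx,zy)=b(x,y)$ for all $x,y,z$. Let $B(r)=\{y:d(o,y)\le r\}$.

\begin{theorem}\label{thm:diffusive}
For $A,m\ge1$ there is $L=L(A,m)\ge1$ with the following property. Let $G$ be a weighted Cayley graph with $|B(u)|\le Au^m$ for all $u\ge1$. Let $s=\kappa t\ge3$ and $r=L\sqrt{s\log s}$, and suppose that $B(r)$ contains no nontrivial subgroup. Then \eqref{eq:gap} holds for $D=2r$, and
\begin{equation}\label{eq:poly}
 \gamma_t\ge\tfrac12(Ar^m)^{-2},\qquad w_t^2\ge\tfrac12(Ar^m)^{-1}.
\end{equation}
In particular, every $2r$-separated set is admissible at time $t$.

Conversely, for every sufficiently large $s$, all sufficiently long cycles contain a two-point set with separation at least $\frac12\sqrt{s\log s}$ and $\xi(S,t)>1$.
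\end{theorem}

\begin{proof}
We start with the argument of Carne \cite{Carne}. In terms of modified Bessel functions and Chebyshev polynomials,
$$
 e^{sP}=I_0(s)I+2\sum_{k\ge1}I_k(s)T_k(P).
$$
The entries $T_k(P)(x,y)$ have modulus at most one and vanish for $k<d(x,y)$. Since $\sum_{k\in\mathbb Z}I_k(s)e^{\alpha k}=e^{s\cosh\alpha}$, we obtain, for $\alpha=\sqrt{(\log s)/s}\in[s^{-1/2},1]$,
$$
 K_t(x,y)\le2e^{s(\cosh\alpha-1)-\alpha d(x,y)}\le2s\,e^{-\alpha d(x,y)}.
$$
Let $B=\{y:d(o,y)<r\}$, $n=|B|$ and $\nu=\sum_{y\notin B}K_t(o,y)$. As $\alpha r=L\log s$,
$$
 \nu\le2As\,e^{-\alpha r/2}\sum_{j\ge1}j^me^{-\alpha j/2}\le c(A,m)\,s^{(m+3-L)/2}.
$$
Also $n\le Ar^m\le A(Ls)^m$. We can thus fix $L$ so large that $\nu\le1/(16n^3)$ for all $s\ge3$.

A positive definite matrix with constant diagonal has its largest entries on the diagonal. Hence
$$
 w_t^2=K_t(o,o)\ge\frac{1-\nu}n\ge\frac1{2n},\qquad\eta_t(r)=\frac\nu{K_t(o,o)}\le\frac1{8n^2}.
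$$

To bound $\gamma_t$, let $z\ne o$. Some power $z^k$ with $1\le k\le n$ lies outside $B$. Otherwise two of $o,z,\dots,z^n$ would coincide, and $B$ would contain the subgroup generated by $z$. Since $C_t$ is a Gram matrix of unit vectors, the left-invariant function $\sqrt{1-C_t(x,y)}$ satisfies the triangle inequality. Therefore
$$
 \tfrac12\le1-\eta_t(r)\le1-C_t(o,z^k)\le k^2\,(1-C_t(o,z)).
$$
This gives $\gamma_t\ge1/(2n^2)\ge4\eta_t(r)$, which proves \eqref{eq:gap} and \eqref{eq:poly}. Admissibility follows from Lemma~\ref{lem:gap}.

For the converse, it suffices as in the previous proof to find a strict violation on $\mathbb Z$. There the heat kernel is $k_i:=K_t(0,i)=e^{-s}I_i(s)$. It is classical that $k_i$ decreases for $i\ge0$ and that
$$
 k_{i-1}-k_{i+1}=\frac{2i}sk_i .
$$
So $k_{i+1}\ge(1-2i/s)k_i$ for $i\ge1$. For $j=\lceil\frac12\sqrt{s\log s}\rceil$ this gives $k_j\ge s^{-1/4+o(1)}k_1$, and hence $jk_j>2k_1$ for large $s$. By the recurrence, one of $D=j$ and $D=j+1$ satisfies
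$$
 k_{D-1}-k_D\ge\frac jsk_j>\frac2sk_1=k_0-k_2\ge k_0-k_1 .
$$
Then $h=K_t(\delta_0+\delta_D)$ has $h(1)>h(0)=h(D)>0$.
\end{proof}

The hypotheses hold for any finite quotient of a finitely generated torsion-free group of polynomial growth, provided that the quotient map is injective on the ball of radius $2r$. Indeed, the growth bound is inherited, and a subgroup contained in $B(r)$ would lift to a finite subgroup. Examples are large discrete tori and Heisenberg groups modulo a large integer.

\section{Recovery from Noisy Observations}\label{sec:noise}

Let $g$ be supported in $S$, with $|S|=J$, and let $f=K_tg+\omega$. The columns of $K_t$ have Gram matrix $K_{2t}$, so we use the certificates at time $2t$.

For bounded $\kappa t$, direct inversion is already stable, because $\|K_t^{-1}\|\le e^{2\kappa t}$. In that range, what admissibility adds is the absence of spurious sources. This is the standard argument of \cite{Fuchs,Tropp2,ZY}, which we include in the form needed here.

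\begin{proposition}
For $\mu>0$, let $\hat g$ minimize $\frac12\|K_tu-f\|_2^2+\mu\|u\|_1$ over $u$, and put $\xi=\xi(S,2t)$. If $\xi<1$ and $\mu\ge\frac{1+\xi}{1-\xi}\|\omega\|_\infty$, then $\hat g$ is supported in $S$ and $\|\hat g-g\|_\infty\le2\mu e^{4\kappa t}$. If $\xi>1$, there is $g$ with support $S$ such that, for $\omega=0$ and all small $\mu$, the function $\hat g$ is not supported in $S$.
\end{proposition}

\begin{proof}
The objective is strictly convex. Its minimizer $u$ is characterized by the conditions that $\psi=K_{2t}(g-u)+K_t\omega$ satisfies $|\psi|\le\mu$ everywhere, and $\psi=\mu\operatorname{sign}u$ where $u\ne0$. Since $\|K_t\omega\|_\infty\le\|\omega\|_\infty$, it follows that
\begin{equation}\label{eq:lasso}
 \|\hat g-g\|_\infty\le e^{4\kappa t}(\mu+\|\omega\|_\infty).
\end{equation}

Suppose that $\xi<1$, and let $u$ be the minimizer among functions supported in $S$. It satisfies the optimality conditions on $S$. Off $S$, \eqref{eq:max} gives $|\psi|\le\xi(\mu+\|\omega\|_\infty)+\|\omega\|_\infty\le\mu$. Hence $u=\hat g$, and \eqref{eq:lasso} gives the error bound.

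Suppose that $\xi>1$. Let $g|_S$ be a sign vector for which equality holds in \eqref{eq:max} at time $2t$. For $\omega=0$ and small $\mu$, \eqref{eq:lasso} shows that $\hat g$ has the same signs on $S$. If $\hat g$ were supported in $S$, we would get $\max_U|\psi|=\xi\mu>\mu$, a contradiction.
\end{proof}

Thus $\kappa t=\tau_D/2$ is the threshold for this guarantee over all graphs and all $D$-separated supports. For large times we use the constrained program of \cite{BM} with the weight $w_{2t}$. On vertex-transitive graphs the weight is constant and the program is unchanged. The proof is the usual null space argument, see \cite[Chapter 4]{FR}.

\begin{theorem}\label{thm:noise}
Let $S$ be $D$-separated, and suppose that \eqref{eq:gap} holds at time $2t$, as it does when $D\ge18\kappa t+2$. Let $\|\omega\|_2\le\epsilon$, and let $\hat g$ minimize $\|w_{2t}u\|_1$ subject to $\|K_tu-f\|_2\le\epsilon$. Then
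$$
 \|w_{2t}(\hat g-g)\|_1\le\frac{10\sqrt J}{\gamma_{2t}}\,\epsilon .
$$
\end{theorem}

\begin{proof}
Put $z=w_{2t}(\hat g-g)$, $\Phi=K_t\operatorname{diag}(w_{2t})^{-1}$ and $C=C_{2t}=\Phi^{\top}\Phi$. Since $g$ is feasible, we have $\|\Phi z\|_2\le2\epsilon$, and minimality gives $\|z_U\|_1\le\|z_S\|_1$. If $\Phi_S$ consists of the columns indexed by $S$, then
$$
 z_S=C_{SS}^{-1}\Phi_S^{\top}\Phi z-C_{SS}^{-1}C_{SU}z_U .
$$
By Lemma~\ref{lem:gap}, $C_{SS}^{-1}\Phi_S^\top$ has $\ell^2$-operator norm at most $2/\sqrt3$, and $C_{SS}^{-1}C_{SU}$ has $\ell^1$-operator norm $\tilde\xi(S,2t)\le1-\gamma_{2t}/2$. Therefore
$$
 \|z_S\|_1\le\frac{4\sqrt J}{\sqrt3}\epsilon+\Bigl(1-\frac{\gamma_{2t}}2\Bigr)\|z_S\|_1 .
$$
The claim follows from $\|z\|_1\le2\|z_S\|_1$ and $16/\sqrt3<10$.
\end{proof}

\begin{corollary}
Suppose that the hypotheses of Theorem~\ref{thm:diffusive} hold at time $2t$, so that $r=L\sqrt{2\kappa t\log(2\kappa t)}$. If $S$ is $2r$-separated and $\|\omega\|_2\le\epsilon$, then every minimizer $\hat g$ of $\|u\|_1$ subject to $\|K_tu-f\|_2\le\epsilon$ satisfies
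$$
 \|\hat g-g\|_1\le30\,(Ar^m)^{5/2}\sqrt J\,\epsilon .
$$
\end{corollary}

\begin{proof}
Insert \eqref{eq:poly} into Theorem~\ref{thm:noise}.
\end{proof}

We do not claim that the exponent $5/2$ is optimal. The bound is polynomial in $\kappa t$ and independent of $N$, whereas direct inversion of $K_t$ amplifies the worst-case noise by a factor of at least $e^{\kappa t}$.

\end{document}
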